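# JACKSON THEOREMS FOR NEURAL NETWORKS WITH AN ARBITRARY NONPOLYNOMIAL ACTIVATION FUNCTION OF POSITIVE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be any function which, on some interval, is not a polynomial and has smoothness $s$ in $L_q$. We prove that networks with one hidden layer of $N$ neurons activated by $\sigma$ approximate functions of smoothness $r$ in $L_p(\mathbf B^d)$, $\mathbf B^d$ the unit ball in $\mathbf R^d$, with error $O(N^{-r/d})$, provided that $2\le q\le p\le\infty$, $s>1/q-1/p$, and $0<r<d(s+1/2)$. The constant does not depend on $\sigma$. For $p=2$ the neurons can be chosen independently of the approximated function. In this generality the exponent $r/d$ is best possible, and so is the threshold $d(s+1/2)$ when $q=2$ and $s-1/2$ is an integer. We deduce that the dimension-free rate $N^{-1/2}$ of Barron holds for every nonpolynomial Hölder continuous $\sigma$. For a nonpolynomial $\sigma$ which is only square integrable, we obtain the $L_2$ error $N^{-r/d+\varepsilon}$, $r\le d/2$, for infinitely many $N$.

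**Key words.** neural networks, ridge functions, activation function, Jackson estimate

**AMS subject classifications.** 41A25, 41A30, 41A46

## 1. Introduction

A neuron with activation function $\sigma$ is a ridge function $\sigma(\mathbf w\cdot\mathbf x+b)$, and a network with one hidden layer is a linear combination of neurons. Leshno, Lin, Pinkus, and Schocken [LLPS] proved that, for continuous $\sigma$, these networks are dense if and only if $\sigma$ is not a polynomial. Their theorem gives no rate. Rates of the best order have been obtained for one family of activation functions at a time, each time from some special structure of $\sigma$. We shall show that, in a wide range of parameters, no such structure is needed.

Let $\sigma$ be a real function on a bounded open interval $J$. We admit only neurons for which $\mathbf w\cdot\mathbf x+b\in J$ on the closed unit ball $\mathbf B^d$, $d\ge1$. Thus, if $\sigma$ is given on all of $\mathbf R$, its behavior outside $J$ plays no role. We write
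$$E_N(f,\sigma)_p:=\inf_{a_j,\mathbf w_j,b_j}\Big\|f-\sum_{j=1}^Na_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j)\Big\|_{L_p(\mathbf B^d)}.$$
Smoothness is measured in the Besov spaces $B^r_{p,\infty}$. They contain the Sobolev spaces $W^r(L_p)$ and, for $p=\infty$, the Hölder spaces. Our assumption is
$$\sigma\in B^s_{q,\infty}(J)\ \text{ is not a polynomial},\qquad 2\le q\le p\le\infty,\qquad s>\frac1q-\frac1p. \tag{1.1}$$
The main result, Theorem 6.1, states that under (1.1)
$$E_N(f,\sigma)_p\le c\,N^{-r/d}\|f\|_{B^r_{p,\infty}(\mathbf B^d)},\qquad 0<r<d\Big(s+\frac12\Big), \tag{1.2}$$
where $c$ depends only on $d,p,q,r,s$. In particular, $c$ depends neither on the norm of $\sigma$ nor on its distance from the polynomials. When $p=2$, one set of $N$ neurons serves for all $f$.

As an illustration, let $\sigma$ be Hölder continuous with some exponent $s>0$ and not a polynomial. It may be the Cantor function or a nowhere differentiable Weierstrass function. For $d\ge2$, (1.2) gives the Jackson inequality
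$$E_N(f,\sigma)_\infty\le c(d,s)\,\omega(f,N^{-1/d}),\qquad f\in C(\mathbf B^d), \tag{1.3}$$
with $\omega$ the modulus of continuity. However small $s$ is, the range in (1.2) includes $r=d/2$. For $d=1$ this is just enough to extend the dimension-free estimate of Barron [B] to all these activation functions (Theorem 8.1).

The exponent in (1.2) cannot be increased under (1.1). For fixed neurons this follows from the theory of $n$-widths. For free neurons it follows from the lower bounds of Maiorov and Meir [MaM] for the logistic function and for splines. The truncated powers $t_+^k$ show that the threshold $d(s+1/2)$ cannot be raised when $q=2$ and $s=k+1/2$.

Earlier results of the type (1.2) are the following; see also the survey [Pi]. Mhaskar and Micchelli [MM] treat rather general $\sigma$, with a loss in the exponent. Mhaskar [M] obtains the order $N^{-r/d}$ for nonpolynomial $\sigma\in C^\infty(J)$. DeVore, Oskolkov, and Petrushev [DOP] and Petrushev [P] obtain it in $L_2$ for sigmoidal functions generated by a function that satisfies the Strang–Fix conditions. Maiorov and Meir [MaM] come within a logarithmic factor, under global assumptions on $\sigma$, by sampling a Radon–wavelet representation. For $t_+^k$ and $2\le p\le\infty$, the range $r\le k+(d+1)/2$ is covered in [MSX]. The recent papers [LMX], [FW], and [BD] concern analytic, sigmoidal, and localized activation functions, respectively. Our starting point is [P], which aims at the best order under the weakest requirements on $\sigma$.

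Our results have some limitations. We say nothing about $p<2$. As in [LLPS] and [M], the weights $\mathbf w_j$ may be very small and the coefficients $a_j$ very large. Also, (1.2) does not contain all of [P], since a rough function may satisfy Strang–Fix conditions of high order.

The proof rests on an alternative. If $\sigma$ has many derivatives, its networks nearly reproduce polynomials. If it does not, we magnify it near a well-chosen point of roughness. In the limit, modulo polynomials, we obtain a function in which one prescribed frequency band dominates all higher bands, with constants independent of $\sigma$. This is the main new step. We represent band-limited functions by integrals of this limit, using few directions as in [P], and then replace the integrals by short sums.

Section 2 contains the facts we need about smoothness spaces. The magnification is carried out in section 3, the integral representation in section 4, and its discretization in section 5. In section 6 we prove (1.2). Section 7 treats activation functions with no smoothness, and section 8 contains applications and examples.

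Constants $c$ may change from line to line. They depend only on $d,p,q,r,s$ and on the auxiliary exponents $\alpha$ and $A$ introduced below. The constants hidden in $O(\cdot)$ and $o(\cdot)$ in sections 3 and 7 may also depend on $\sigma$ and on parameters that are being held fixed. Functions equal almost everywhere are identified, and we use the continuous version when there is one.

## 2. Smoothness spaces and band-limited functions

We put $\langle\mathbf x\rangle:=1+|\mathbf x|$, so that $\langle\mathbf x+\mathbf y\rangle\le\langle\mathbf x\rangle\langle\mathbf y\rangle$. The spectrum of $g$ is the support of $\hat g(\xi):=\int g(\mathbf x)e^{-i\xi\cdot\mathbf x}d\mathbf x$, and $\mathcal S$ is the Schwartz class. The letters $L,\Lambda,m,n$ denote integer powers of 2, with $m,n\ge1$.

Fix an even real $\varphi\in\mathcal S(\mathbf R)$ with spectrum in $[-1,1]$ and $\hat\varphi=1$ on $[-1/2,1/2]$. Let $S_L$ be the Fourier multiplier $\hat\varphi(|\xi|/L)$, in any dimension, and let $\Delta_L:=S_L-S_{L/2}$. The spectrum of $\Delta_Lg$ lies in $\{L/4\le|\xi|\le L\}$. For $r>0$,
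$$\|g\|_{B^r_{p,\infty}(\mathbf R^d)}:=\|g\|_p+\sup_{L\ge1}L^r\|\Delta_Lg\|_p .$$
The spaces on $J$ and $\mathbf B^d$ are defined by restriction. Multiplication by a compactly supported $C^k$ function, $k>r$, maps $B^r_{p,\infty}$ boundedly into $B^r_{u,\infty}$ for $1\le u\le p$; see [T].

We also use the Plancherel–Pólya inequality. If $G\in\mathcal S(\mathbf R^d)$ has spectrum in $\{|\xi|\le1/h\}$, then
$$\|G\|_p\le c\,h^{d/p}\,\big\|(G(\mathbf x))_{\mathbf x\in h\mathbf Z^d}\big\|_{\ell_p}. \tag{2.1}$$

Now fix $m$. For a tempered function $g$ on $\mathbf R$, we measure $\Delta_Lg$ on intervals about $m$ wavelengths long:
$$A_Lg(x):=\Big(\frac Lm\int_{|y-x|\le m/L}|\Delta_Lg(y)|^2\,dy\Big)^{1/2}.$$
The operator $A_L$ is sublinear, and $\|A_Lg\|_q\le\sqrt2\,\|\Delta_Lg\|_q$ for $q\ge2$. If $\delta$ is a power of 2, then
$$A_L[g(x_0+\delta\,\cdot)](t)=(A_{L/\delta}\,g)(x_0+\delta t). \tag{2.2}$$

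**LEMMA 2.1.** *Let $2\le q<\infty$, $h:=m/L$, and $a_L:=\|\langle t\rangle^{-1}A_Lg\|_q$. Then*

(a) $\|\langle t\rangle^{-1}\Delta_Lg\|_p\le c(1+h)^2m^{1/2-1/p}h^{1/p-1/q}a_L$ *for $q\le p\le\infty$;*

(b) $\|\langle t\rangle^{-2}\Delta_Lg\|_2\le c\,a_L$ *if $L\ge m$;*

(c) $\|\langle t\rangle^{-1}(\Delta_Lg)^{(k)}\|_\infty\le c(1+1/L)(4L)^k\|\langle t\rangle^{-1}\Delta_Lg\|_\infty$, *with $c$ independent of $k$.*

*Proof.* We have $\Delta_Lg=\Delta_Lg*\varphi_{2L}$, where $\varphi_{2L}(t):=2L\varphi(2Lt)$.

(a) The function $G:=\langle t\rangle^{-1}|\Delta_Lg|$ satisfies $G\le G*H$, where
$$H(t):=\langle t\rangle|\varphi_{2L}(t)|\le c(1+h)L\langle Lt\rangle^{-3}.$$
Let $I_j:=[jh,(j+1)h]$ and $1/u:=1/2+1/p$. By Young's inequality,
$$\|G\|_{L_p(I_i)}\le\sum_jH_{i-j}\|G\|_{L_2(I_j)},\qquad H_j:=\|H\|_{L_u(I_{j-1}\cup I_j)}.$$
Since $h\ge1/L$, we have $\sum_jH_j\le c(1+h)L^{1/2-1/p}$. For every $x\in I_j$,
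$$\|G\|_{L_2(I_j)}\le(1+h)h^{1/2}\langle x\rangle^{-1}A_Lg(x).$$
Hence the sequence $(\|G\|_{L_2(I_j)})_j$ has $\ell_q$ norm at most $(1+h)h^{1/2-1/q}a_L$. Young's inequality for sequences and the inclusion $\ell_q\subset\ell_p$ give (a).

(b) Since $h\le1$, Fubini's theorem bounds the left side by $c\|\langle t\rangle^{-2}A_Lg\|_2$. Now apply Hölder's inequality.

(c) Differentiate $\Delta_Lg*\varphi_{2L}$ and use
$$\|\langle t\rangle\varphi^{(k)}\|_1\le c\|\xi^k\hat\varphi\|_{W^2(L_2)}\le c(k+1)^2\le c\,2^k.\qquad\square$$

## 3. Tangent functions of an activation function

In this section we assume (1.1) with $q<\infty$, and we fix $\alpha$ such that
$$\kappa:=\frac1q-\frac1p<\alpha<s.$$
By analogy with tangent measures, we call $\Phi$ a *tangent function of $\sigma$ of order $K$* if the following holds. For all $R,\varepsilon>0$ there are real numbers $\gamma,x_0,\delta$ and a polynomial $P$ of degree $<K$ such that $x_0+\delta[-R,R]\subset J$ and
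$$\|\gamma\,\sigma(x_0+\delta\,\cdot)-P-\Phi\|_{L_p[-R,R]}\le\varepsilon. \tag{3.1}$$

**THEOREM 3.1.** *Let $M\ge s$ be an integer and suppose that $\sigma\notin C^M(J)$. Then for every $m$ there is a real tangent function $\Phi$ of order $3M+12$, with $\langle t\rangle^{-M-9}\Phi\in L_p(\mathbf R)$, such that*
$$\int_{-1}^1|\Delta_m\Phi|^2\,dt=1, \tag{3.2}$$
$$\|\langle t\rangle^{-2}\Delta_L\Phi\|_2\le c\Big(\frac mL\Big)^{\alpha},\qquad\|\langle t\rangle^{-2}\Delta_L\Phi\|_p\le c\,m^{1/2-1/p}\Big(\frac mL\Big)^{\alpha-\kappa},\qquad L\ge m, \tag{3.3}$$
$$|(S_n\Phi)^{(k)}(t)|\le c\,\langle t\rangle\,n^{1/2}(4n)^k,\qquad n\ge m,\quad k\ge M+6. \tag{3.4}$$
*The constants do not depend on $\sigma$, $M$, $m$, or $k$.*

*Proof.* We may take $J=(-1,1)$. Let $\chi(t):=(1-t^2)_+^{2M+2}$ and $\sigma_0:=\chi\sigma\in B^s_{q,\infty}(\mathbf R)$.

*Step 1: choice of the scale.* The numbers $e_L:=\|A_L\sigma_0\|_q$ satisfy $e_L=O(\min\{1,L^{-s}\})$. On the other hand, $\sup_LL^{M+1}e_L=\infty$. Indeed, otherwise Lemma 2.1(a), (c) would show that $\sum_{L>m}\Delta_L\sigma_0$ converges locally uniformly with $M$ derivatives, and then $\sigma\in C^M(J)$.

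Put $\alpha':=(\alpha+s)/2$. For a large parameter $T$, let $\Lambda$ be a value of $L$ which maximizes
$$e_L\min\{L^{M+1},TL^{\alpha'}\}.$$
Such a value exists, since this expression tends to zero both as $L\to0$ and as $L\to\infty$. The maximum tends to infinity with $T$, and therefore
$$\Lambda^{M+1}e_\Lambda\to\infty\quad\text{and}\quad\Lambda\to\infty\qquad\text{as }T\to\infty. \tag{3.5}$$
By maximality, $e_L\le e_\Lambda\max\{(\Lambda/L)^{M+1},(\Lambda/L)^{\alpha'}\}$ for all $L$. With $W(u):=\min\{u^{M+2},u^\alpha\}$, we obtain by summing two geometric series
$$\sum_LW(L/\Lambda)^qe_L^q\le c\,e_\Lambda^q. \tag{3.6}$$

*Step 2: choice of the point.* Put $\delta:=m/\Lambda$ and
$$X:=\{x:\ |x|\le1-\sqrt\delta,\ \ A_\Lambda\sigma_0(x)\ge\Lambda^{-M-1}\}.$$
We claim that $\|A_\Lambda\sigma_0\|_{L_q(\mathbf R\setminus X)}=O(\Lambda^{-M-1})$ as $T\to\infty$. Only the set $\{|x|>1-\sqrt\delta\}$ needs attention. The part of $\sigma_0$ supported in $\{|t|\ge1-2\sqrt\delta\}$ has $L_q$ norm $O(\delta^{M+1})$ because of the factor $\chi$. The remaining part contributes less than any negative power of $\Lambda$, since the kernel of $\Delta_\Lambda$ decays rapidly on the scale $1/\Lambda$ and $\Lambda\sqrt\delta\ge\sqrt\Lambda$. This proves the claim. By (3.5), for large $T$,
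$$\int_X(A_\Lambda\sigma_0)^q\,dx\ge\tfrac12e_\Lambda^q.$$

By (3.6), the function
$$U(x):=\sum_LW(L/\Lambda)^q\int\langle t\rangle^{-q}A_L\sigma_0(x+\delta t)^q\,dt$$
satisfies $\int U\le c\,e_\Lambda^q$. Hence there is $x_0\in X$ with $U(x_0)\le c\,A_\Lambda\sigma_0(x_0)^q$. We define
$$\psi(t):=\frac{\sigma_0(x_0+\delta t)}{A_\Lambda\sigma_0(x_0)}.$$
In view of (2.2),
$$A_m\psi(0)=1,\qquad\|\langle t\rangle^{-1}A_L\psi\|_q\le\frac c{W(L/m)}\quad\text{for all }L. \tag{3.7}$$

*Step 3: estimates for $\psi$.* By (3.7) and Lemma 2.1(a), (b), the function $\psi$ satisfies (3.2) and (3.3). Lemma 2.1(a) with $p=\infty$ also gives, for $n\ge m$ and all $L\le n$,
$$|\Delta_L\psi(t)|\le c\langle t\rangle n^{1/2}(n/L)^{M+4}.$$
Since $1+1/L\le2n/L$, Lemma 2.1(c) yields
$$|(\Delta_L\psi)^{(k)}(t)|\le c\langle t\rangle n^{1/2}(4n)^k(L/n)^{k-M-5}. \tag{3.8}$$
As $\psi\in L_1(\mathbf R)$, we have $S_n\psi=\sum_{L\le n}\Delta_L\psi$. Summing (3.8), we see that $\psi$ satisfies (3.4).

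*Step 4: passage to the limit.* Let $P_0$ be the Taylor polynomial of $S_m\psi$ at $0$ of degree $M+5$, and write
$$\psi-P_0=(S_m\psi-P_0)+\sum_{L>m}\Delta_L\psi.$$
The following statements hold uniformly in $T$. By (3.4), the first term is $O(\langle t\rangle^{M+7})$ and locally Lipschitz. By (3.8), each term of the series is $O(\langle t\rangle)$ and locally Lipschitz. By (3.3), the series converges in the norm $\|\langle t\rangle^{-2}\cdot\|_p$.

The Arzelà–Ascoli theorem therefore provides a sequence $T\to\infty$ along which $\psi-P_0$ converges, in the norm $\|\langle t\rangle^{-M-9}\cdot\|_p$, to a function $\Phi$. Convolutions with Schwartz functions then converge locally uniformly. Since $\Delta_LP_0=0$ and $(S_nP_0)^{(k)}=0$ for $k\ge M+6$, the relations (3.2)–(3.4) pass to $\Phi$.

*Step 5: removal of $\chi$.* Put $\gamma:=\chi(x_0)/A_\Lambda\sigma_0(x_0)$ and $h(t):=\chi(x_0)/\chi(x_0+\delta t)$. Then $\gamma\sigma(x_0+\delta t)=h(t)\psi(t)$. Since $|x_0|\le1-\sqrt\delta$, the function $h$ extends holomorphically to the disk $|t|\le\delta^{-1/2}/2$ and is bounded there by $4^{2M+2}$. Let $Q$ be its Taylor polynomial of degree $2M+5$. On every bounded interval, $h\to1$ and $h-Q=O(\delta^{M+3})$ uniformly.

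Because $x_0\in X$, we have $\|\psi\|_1=O(\delta^{-M-2})$. As $\psi-P_0$ is bounded in $L_1[-1,1]$, the coefficients of $P_0$ are also $O(\delta^{-M-2})$. Consequently,
$$\gamma\sigma(x_0+\delta\,\cdot)-QP_0=h\,(\psi-P_0)+(h-Q)P_0\to\Phi$$
in $L_p$ on every bounded interval. The degree of $QP_0$ is less than $3M+12$, and the theorem is proved. $\square$

## 4. An integral representation in terms of ridge functions

Let $\mathcal B_m$ be the set of real $f\in L_2(\mathbf R^d)$ with $\|f\|_2\le1$ and spectrum in $\{|\xi|\le m\}$. We fix an exponent $A>0$ and a real function $\zeta\in C^\infty(\mathbf R)$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Following [P], we discretize the directions by a cubature formula on $\mathbf S^{d-1}$. We choose one which is exact for spherical polynomials of degree $12m$ and has positive weights $\lambda_\omega$, $\omega\in\Omega$, with $\#\Omega\le cm^{d-1}$. For $d\ge3$, such a formula is constructed in [P, section 4]. For $d=2$ we take equally spaced points, and for $d=1$ we take $\Omega=\{\pm1\}$.

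**LEMMA 4.1.** *For every $f\in\mathcal B_m$ there are real functions $g_\omega\in\mathcal S(\mathbf R)$, with spectra in $[-2m,2m]$, such that*
$$\sum_{\omega\in\Omega}\lambda_\omega\|\langle t\rangle^3g_\omega\|_2^2\le cm^{d-1},\qquad\Big|f(\mathbf x)-\sum_{\omega\in\Omega}\lambda_\omega g_\omega(\omega\cdot\mathbf x)\Big|\le cm^{-A}\quad\text{on }\mathbf B^d.$$
*As $f$ varies in $\mathcal B_m$, the $g_\omega$ remain in a bounded subset of $\mathcal S(\mathbf R)$.*

*Proof.* Let $Y_\rho$ be the orthogonal projection of $\omega\mapsto\hat f(\rho\omega)$ onto the spherical polynomials of degree $\le6m$, and put
$$h_\omega(t):=\operatorname{Re}\,(2\pi)^{-d}\int_0^mY_\rho(\omega)e^{i\rho t}\rho^{d-1}\,d\rho.$$
The cubature is exact for $|Y_\rho|^2$, so Plancherel's theorem gives $\sum\lambda_\omega\|h_\omega\|_2^2\le cm^{d-1}$.

For $|y|\le m$, the function $e^{iy}$ differs from its Taylor polynomial of degree $6m$ by at most $2^{-m}$. Hence, for $\rho\le m$ and $\mathbf x\in\mathbf B^d$,
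$$\Big|\int_{\mathbf S^{d-1}}\hat f(\rho\omega)e^{i\rho\omega\cdot\mathbf x}d\omega-\sum_{\omega\in\Omega}\lambda_\omega Y_\rho(\omega)e^{i\rho\omega\cdot\mathbf x}\Big|\le c\,2^{-m}\|\hat f(\rho\,\cdot)\|_{L_2(\mathbf S^{d-1})}.$$
Fourier inversion now gives $|f(\mathbf x)-\sum\lambda_\omega h_\omega(\omega\cdot\mathbf x)|\le c\,2^{-m}m^{d/2}$.

Set $g_\omega:=h_\omega\,S_m\zeta$. The assertions follow from the estimates
$$|S_m\zeta|\le c\langle t\rangle^{-3},\qquad\|S_m\zeta-\zeta\|_\infty\le cm^{-A-d/2},\qquad\|h_\omega^{(k)}\|_\infty\le m^{k+1/2}\|h_\omega\|_2.\qquad\square$$

For $R\ge1$, let $\Theta$ be the compact set of all $\theta=(\omega,a,b)$ with $\omega\in\Omega$, $1/R\le|a|\le8$, and $|b|\le R$. We equip it with the probability measure
$$d\mu:=Z^{-1}\lambda_\omega\,da\,\langle b\rangle^{-2}db.$$
The normalizing factor satisfies $1/c\le Z\le c$. For a univariate function $G$, we write
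$$G_\theta(\mathbf x):=\langle b\rangle^{-2}G(a\,\omega\cdot\mathbf x+b).$$
The next lemma is a quantitative form of the ridgelet reconstruction formula of [Mu], [C], [SM].

**LEMMA 4.2.** *Let $\Phi$ be the function of Theorem 3.1 and $K:=3M+12$. There is $R\ge1$ with the following property. For every $f\in\mathcal B_m$ there is $F\in C(\Theta)$ with $\|F\|_{L_2(\mu)}\le cm^{d/2}$ such that, for all polynomials $P$ of degree $<K$,*
$$\Big|f(\mathbf x)-\int_\Theta(\Phi+P)_\theta(\mathbf x)\,F(\theta)\,d\mu\Big|\le cm^{-A},\qquad\mathbf x\in\mathbf B^d. \tag{4.1}$$

*Proof.* Let $\beta:=\Delta_m(\mathbf 1_{[-1,1]}\Delta_m\Phi)$. This is a real Schwartz function with spectrum in $\{m/4\le|\xi|\le m\}$, and $\int\beta\Phi=1$ by (3.2). Define $\beta_1$ by $\hat\beta_1:=|\xi|\hat\beta/2\pi$. By (3.2) and Young's inequality, $\|\langle t\rangle^3\beta_1\|_2\le cm$. With $g_\omega$ from Lemma 4.1, put
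$$\Gamma_\omega(a,b):=\int g_\omega(u)\beta_1(au+b)\,du.$$
Its Fourier transform in $b$ is $\hat g_\omega(-a\xi)\hat\beta_1(\xi)$. In particular, $\Gamma_\omega=0$ for $|a|>8$.

The Fourier transform of $y\mapsto\int\Gamma_\omega(a,y-at)\,da$ equals
$$\hat\beta_1(\xi)\int\hat g_\omega(-a\xi)e^{-ia\xi t}\,da=g_\omega(t)\hat\beta(\xi).$$
Therefore
$$\iint\Gamma_\omega(a,b)\Phi(at+b)\,db\,da=g_\omega(t)\int\beta\Phi=g_\omega(t). \tag{4.2}$$

To estimate $\Gamma_\omega$, we differentiate $\hat g_\omega(-a\xi)\hat\beta_1(\xi)$ up to three times in $\xi$ and integrate the square first in $a$. Since $|a|\le8$ and $|\xi|\ge m/4$, we obtain
$$\iint\langle b\rangle^6\Gamma_\omega^2\,db\,da\le\frac cm\|\langle t\rangle^3g_\omega\|_2^2\,\|\langle t\rangle^3\beta_1\|_2^2\le cm\|\langle t\rangle^3g_\omega\|_2^2. \tag{4.3}$$

It remains to truncate. The spectrum of $\Gamma_\omega(a,\cdot)$ avoids $(-m/4,m/4)$, so this function has a $K$th primitive $\partial_b^{-K}\Gamma_\omega$ in $\mathcal S$. Let
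$$\Gamma^R_\omega:=\partial_b^K\big[\zeta(2b/R)\,\partial_b^{-K}\Gamma_\omega\big].$$
This function vanishes for $|b|\ge R$ and is orthogonal in $b$ to all polynomials of degree $<K$. As $R\to\infty$, we have $\Gamma_\omega^R(a,\cdot)\to\Gamma_\omega(a,\cdot)$ in $\mathcal S$, uniformly in $|a|\le8$, $\omega\in\Omega$, and $f\in\mathcal B_m$. The inner integral in (4.2) is uniformly bounded for $|t|\le1$, so the contribution of $|a|<1/R$ also tends to zero uniformly.

Hence, for a large $R$ independent of $f$, the function $F:=Z\langle b\rangle^4\Gamma_\omega^R(a,b)$ has the required properties, by (4.2), (4.3), and Lemma 4.1. $\square$

## 5. Discretization of integrals

In this section $\Theta$ is any compact metric space and $\mu$ is a probability measure whose support is $\Theta$. We need a cubature formula which is exact on a given subspace and behaves like random sampling on other functions. For $p=\infty$ we must also avoid the logarithmic factor that random sampling would produce. We use the following partial coloring theorem.

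**PROPOSITION 5.1** (see [LM]). *Let $v_i\in\mathbf R^k$ and $t_i\ge0$ be finitely many vectors and numbers with $\sum_ie^{-t_i^2/16}\le k/16$. Then there is $y\in[-1,1]^k$, with at least $k/2$ coordinates equal to $\pm1$, such that $|y\cdot v_i|\le t_i|v_i|$ for all $i$.*

In [LM] these coordinates are arbitrarily close to $\pm1$, and the statement above follows by compactness. The thinning procedure in the next proof follows Matoušek [Ma] and Siegel [S].

**LEMMA 5.1.** *Let $2\le p\le\infty$ and let $V\subset C(\Theta)$ be a subspace of dimension $\le N$. Let $u_i\in C(\Theta)$ and $\tau_i\ge1$ be countably many functions and numbers with $\sum_ie^{-\tau_i}\le N$. Then for every $F\in C(\Theta)$ there is a signed measure $\nu$, with at most $160N$ atoms and total variation at most $\|F\|_{L_2(\mu)}$, such that the functional*
$$\mathcal E(u):=\int u\,d\nu-\int uF\,d\mu$$
*vanishes on $V$ and satisfies*
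$$\Big\|\Big(\frac{\mathcal E(u_i)}{\tau_i}\Big)_i\Big\|_{\ell_p}\le c\,\|F\|_{L_2(\mu)}\Big\|\Big(\frac{\|u_i\|_{L_2(\mu)}}{N^{1/2}}+\frac{\|u_i\|_{L_p(\mu)}}{N^{1-1/p}}\Big)_i\Big\|_{\ell_p}. \tag{5.1}$$

*Proof.* We may assume that $\|F\|_{L_2(\mu)}=1$. The measures with at most $160N$ atoms and variation at most $1$ form a weak\* compact set. We may therefore also assume that there are finitely many indices $i$.

Put $d\mu':=\frac12(1+F^2)\,d\mu$ and $\varrho:=2F/(1+F^2)$. Then $\mu'$ is a probability measure, and
$$|\varrho|\le1,\qquad\varrho\,d\mu'=F\,d\mu,\qquad\varrho^2d\mu'\le2\,d\mu.$$
Thus $v_i:=\varrho u_i$ satisfies $\|v_i\|_{L_t(\mu')}\le\sqrt2\,\|u_i\|_{L_t(\mu)}$ for $t=2$ and $t=p$. We discard the indices with $v_i\equiv0$.

Let $B_i:=N^{1/2}\|v_i\|_{L_2(\mu')}$, and let $f_i$ be the function $v_i/B_i$ truncated at the levels $\pm1$. Then $\int f_i^2\,d\mu'\le1/N$. Let $V'$ be spanned by $\varrho V$, the constants, and, if $p<\infty$, the function $\sum_i|v_i|^p$. We have $\dim V'\le3N$. By Carathéodory's theorem, there is a finitely supported probability measure $\pi$ which agrees with $\mu'$ on $V'$ and on all $f_i$ and $f_i^2$.

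Suppose that $\pi$ has $l>160N$ atoms. Let $\theta_1,\dots,\theta_k$, $k:=\lfloor l/2\rfloor$, be the lightest ones. Their masses satisfy $\pi_j\le2/l$. We apply Proposition 5.1 to the vectors $(\pi_jv(\theta_j))_{j\le k}$ with the following thresholds:

- threshold $0$ when $v$ runs through a basis of $V'$;
- threshold $4\sqrt{\tau_i}$ when $v=f_i$ or $v=f_i^2$.

This is allowed because $3N+2N\le k/16$. After a change of sign, at least $k/4$ coordinates of the resulting $y$ equal $-1$. Replacing $\pi_j$ by $(1+y_j)\pi_j$, we obtain a probability measure with at most $0.9\,l$ atoms and the same integrals on $V'$.

Let $z_i:=\|f_i\|_{L_2(\pi)}$. The step just described changes each of $\int f_i\,d\pi$ and $z_i^2$ by at most $4(2\tau_i/l)^{1/2}z_i$. Hence it increases $z_i$ by at most $2(2\tau_i/l)^{1/2}$. We repeat the step until at most $160N$ atoms remain. The sum of $l^{-1/2}$ over all steps is at most $cN^{-1/2}$. Therefore $z_i\le c(\tau_i/N)^{1/2}$ throughout, and the final measure $\pi$ satisfies
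$$\int f_i^2\,d\pi\le\frac{c\tau_i}N,\qquad\Big|\int f_i\,d(\pi-\mu')\Big|\le\frac{c\tau_i}N.$$

Put $\nu:=\varrho\pi$. Then $\mathcal E$ vanishes on $V$. The function $v_i-B_if_i$ is bounded in modulus by $|v_i|$ and vanishes outside $\{|f_i|=1\}$. This set has measure at most $c\tau_i/N$ for both $\pi$ and $\mu'$. By Hölder's inequality,
$$|\mathcal E(u_i)|\le c\tau_i\Big(\frac{B_i}N+\frac{\|v_i\|_{L_p(\mu')}+\|v_i\|_{L_p(\pi)}}{N^{1-1/p}}\Big).$$
If $p<\infty$, then $\sum_i\|v_i\|^p_{L_p(\pi)}=\sum_i\|v_i\|^p_{L_p(\mu')}$ by the choice of $V'$. If $p=\infty$, then $\|v_i\|_{L_\infty(\pi)}\le\|v_i\|_{L_\infty(\mu')}$. In both cases (5.1) follows. $\square$

For $p=2$ the nodes can be made independent of $F$. For this we use the sampling theorem of Dolbeault, Krieg, and Ullrich in the following form.

**PROPOSITION 5.2** (see [DKU]). *Let $\theta\mapsto u_\theta$ be a continuous map of $\Theta$ into a separable Hilbert space $H$. Define $T:H\to L_2(\mu)$ by $Th(\theta):=(h,u_\theta)$, and let $s_1\ge s_2\ge\dots$ be the singular values of $T$. If $\varepsilon>0$ and $\sum_{k>N}s_k^2\le\varepsilon^2$, then there are $\theta_j\in\Theta$ and $\phi_j\in L_2(\mu)$, $j\le cN$, such that*
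$$\Big\|Th-\sum_jTh(\theta_j)\phi_j\Big\|_{L_2(\mu)}\le2\varepsilon N^{-1/2}\|h\|,\qquad h\in H.$$

Taking adjoints, we obtain
$$\Big\|\int u_\theta F\,d\mu-\sum_j\Big(\int F\phi_j\,d\mu\Big)u_{\theta_j}\Big\|\le2\varepsilon N^{-1/2}\|F\|_{L_2(\mu)},\qquad F\in L_2(\mu). \tag{5.2}$$

## 6. Approximation by neural networks

We can now prove the main result.

**THEOREM 6.1.** *Let $2\le q\le p\le\infty$ and $s>1/q-1/p$, and suppose that $\sigma\in B^s_{q,\infty}(J)$ is not a polynomial. If $0<r<d(s+1/2)$, then*
$$E_N(f,\sigma)_p\le c\,N^{-r/d}\|f\|_{B^r_{p,\infty}(\mathbf B^d)},\qquad N=1,2,\dots, \tag{6.1}$$
*with $c$ depending only on $d,p,q,r,s$. If $p=2$, then for each $N$ there are $N$ neurons, independent of $f$, whose linear span provides (6.1).*

We may assume that $q<\infty$. Indeed, $q=\infty$ can be replaced by any finite $q>\max\{2,1/s\}$. We first approximate band-limited functions, using about $m^{d-1}$ directions and on average about $n$ neurons in each.

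**LEMMA 6.1.** *Let $\kappa<\alpha<s$, $A>0$, and $n\ge m$. For every $f\in\mathcal B_m$ there is a network $G$ with at most $cm^{d-1}n$ neurons such that*
$$\|f-G\|_{L_p(\mathbf B^d)}\le c\Big(\frac mn\Big)^{\alpha+1/2}\log\frac{2n}m+cm^{-A}. \tag{6.2}$$
*If $p=2$, the neurons can be chosen independently of $f$.*

*Proof.* Let $M:=\max\{6m,\lceil s\rceil\}$.

*Case 1: $\sigma\in C^M(J)$.* Here we argue as in [M]. Since $\sigma$ is not a polynomial, $\sigma^{(M)}$ has no zeros on some interval. The lower derivatives have finitely many zeros there, so there is $b\in J$ with $\sigma^{(k)}(b)\ne0$ for $0\le k\le M$.

Let $\mathbf j$ be a multi-index with $|\mathbf j|\le6m$. Take the difference quotient of order $\mathbf j$ and step $\delta$ of $\mathbf w\mapsto\sigma(\mathbf w\cdot\mathbf x+b)$ at $\mathbf w=0$. As $\delta\to0$, it converges uniformly on $\mathbf B^d$ to $\sigma^{(|\mathbf j|)}(b)\mathbf x^{\mathbf j}$. The Taylor polynomials of degree $6m$ of the functions $f\in\mathcal B_m$ form a bounded set, and they approximate these functions on $\mathbf B^d$ within $c2^{-m}m^{d/2}$. Hence, for small $\delta$, the neurons $\sigma(\delta\,\mathbf j\cdot\mathbf x+b)$, $|\mathbf j|\le6m$, provide (6.2) for all $f$. Their number is at most $cm^d$.

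*Case 2: $\sigma\notin C^M(J)$.* Take $\Phi$ from Theorem 3.1, and $K$, $R$, $F$ from Lemma 4.2. Recall that $|a|\ge1/R$ on $\Theta$. By (3.1) on the interval $[-R-8,R+8]$, there are a function $\Psi=\gamma\sigma(x_0+\delta\,\cdot)$ and a polynomial $P$ of degree $<K$ such that
$$\|(\Psi-P-\Phi)_\theta\|_{L_p(\mathbf B^d)}\le2^{-n},\qquad\theta\in\Theta.$$
Each $\Psi_\theta$ is a multiple of a neuron, and $\Psi$ does not depend on $f$. By (4.1),
$$\Big\|f-\int\Psi_\theta F\,d\mu\Big\|_{L_p(\mathbf B^d)}\le cm^{-A}. \tag{6.3}$$

Let $k:=\max\{200n,K\}$, so that $k\le cn$. Let $Q^\theta$ be the Taylor polynomial at $t=0$, of degree $k-1$, of the function $t\mapsto\langle b\rangle^{-2}(P+S_n\Phi)(at+b)$. By (3.4), the remainder on $[-1,1]$ is at most $cn^{1/2}(32n)^k/k!\le c2^{-n}$. Therefore
$$\Psi_\theta(\mathbf x)=Q^\theta(\omega\cdot\mathbf x)+\sum_{L>n}(\Delta_L\Phi)_\theta(\mathbf x)+\rho^\theta(\mathbf x),\qquad\|\rho^\theta\|_{L_p(\mathbf B^d)}\le c2^{-n}. \tag{6.4}$$
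By (3.3), the series converges in $L_p(\mathbf B^d)$ uniformly in $\theta$.

We have no bound on the size of $Q^\theta$, but we shall integrate it exactly. The functions $\theta\mapsto Q^\theta(\omega\cdot\mathbf x)$, $\mathbf x\in\mathbf B^d$, lie in a subspace $V\subset C(\Theta)$ of dimension at most $k\,\#\Omega$. It is spanned by the coefficients of $Q^\theta$, restricted to one value of $\omega$ at a time.

For $L>n$ and $\mathbf x\in\mathbf R^d$, put
$$u_{L,\mathbf x}(\theta):=(\Delta_L\Phi)_\theta(\mathbf x),\qquad\tau_{L,\mathbf x}:=\langle\mathbf x\rangle+(d+1)\log(L/m),$$
and let $X_L:=(9L)^{-1}\mathbf Z^d$. Then
$$\sum_{L>n}\sum_{\mathbf x\in X_L}e^{-\tau_{L,\mathbf x}}\le c\sum_{L>n}L^d(m/L)^{d+1}\le cm^d.$$
We fix an integer $N_1$, with $m^{d-1}n\le N_1\le cm^{d-1}n$, which exceeds both this sum and $\dim V$.

Since $\langle b\rangle^{-1}\le8\langle\mathbf x\rangle\langle a\,\omega\cdot\mathbf x+b\rangle^{-1}$, integration in $b$ and (3.3) give
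$$\|u_{L,\mathbf x}\|_{L_2(\mu)}\le c\langle\mathbf x\rangle^2\Big(\frac mL\Big)^\alpha,\qquad\|u_{L,\mathbf x}\|_{L_p(\mu)}\le c\langle\mathbf x\rangle^2m^{1/2-1/p}\Big(\frac mL\Big)^{\alpha-\kappa}. \tag{6.5}$$
We have $N_1\ge n$ and $\kappa\le1/2-1/p$, and hence $(m/N_1)^{1/2-1/p}\le(m/n)^\kappa$. With $\epsilon:=(\alpha-\kappa)/2$, it follows that
$$\frac{\|u_{L,\mathbf x}\|_{L_2(\mu)}}{N_1^{1/2}}+\frac{\|u_{L,\mathbf x}\|_{L_p(\mu)}}{N_1^{1-1/p}}\le\frac{c\langle\mathbf x\rangle^2}{N_1^{1/2}}\Big(\frac mn\Big)^\alpha\Big(\frac nL\Big)^{2\epsilon}. \tag{6.6}$$

Fix a real $\eta\in\mathcal S(\mathbf R^d)$ with spectrum in the unit ball and $\eta\ge1$ on $\mathbf B^d$. We apply Lemma 5.1, with $N_1$, $V$, and $\tau_{L,\mathbf x}$, to the functions
$$(L/n)^\epsilon L^{-d/p}\langle\mathbf x\rangle\eta(\mathbf x)\,u_{L,\mathbf x},\qquad L>n,\quad\mathbf x\in X_L.$$
Since $\|F\|_{L_2(\mu)}N_1^{-1/2}\le c(m/n)^{1/2}$, (6.6) shows that the right side of (5.1) is at most $c(m/n)^{\alpha+1/2}$.

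Put $\mathcal E_L(\mathbf x):=\mathcal E(u_{L,\mathbf x})$. The function $\eta\,\mathcal E_L$ belongs to $\mathcal S$ and has spectrum in $\{|\xi|\le9L\}$. Also, $\tau_{L,\mathbf x}\le c\langle\mathbf x\rangle\log(L/m)$. Thus (2.1) and (5.1) yield
$$\|\mathcal E_L\|_{L_p(\mathbf B^d)}\le c\Big(\frac mn\Big)^{\alpha+1/2}\Big(\frac nL\Big)^\epsilon\log\frac Lm. \tag{6.7}$$

The network $G:=\int\Psi_\theta\,d\nu$ has at most $160N_1$ neurons. We insert (6.4) into $G-\int\Psi_\theta F\,d\mu$. The polynomial term contributes nothing, because $\mathcal E$ vanishes on $V$. The term $\rho^\theta$ contributes at most $c2^{-n}m^{d/2}\le cm^{-A}$. Summing (6.7) over $L>n$ and using (6.3), we obtain (6.2).

Finally, let $p=2$. We use Proposition 5.2 in place of Lemma 5.1, with $H=L_2(\mathbf B^d)$ and $u_\theta=\Psi_\theta$. By (6.4) and (6.5), the operator $T$ differs from an operator of rank $\le N_1$ by one of Hilbert–Schmidt norm at most $c(m/n)^\alpha$. Hence (5.2) holds with $N=N_1$ and $\varepsilon=c(m/n)^\alpha$. Together with (6.3), this gives (6.2) with nodes independent of $f$. $\square$

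*Proof of Theorem 6.1.* Let $f$ have norm $1$. We extend it to a compactly supported function whose norms in $B^r_{p,\infty}(\mathbf R^d)$ and $B^r_{2,\infty}(\mathbf R^d)$ are at most $c$. It suffices to find, for each power of two $n_0\ge1$, a network with at most $cn_0^d$ neurons and error at most $cn_0^{-r}$. For the remaining small $N$ we use the zero network.

Choose $\alpha\in(\kappa,s)$, $d'<d$, and $r'$ so that $r<r'<d'(\alpha+1/2)$. Put $\vartheta:=1-r/r'$ and $A:=r/\vartheta$. Let $m_0$ be the largest power of two not exceeding $n_0^\vartheta$. We have $\|f-S_{n_0}f\|_p\le cn_0^{-r}$ and
$$S_{n_0}f=S_{m_0}f+\sum_{m_0<m\le n_0}\Delta_mf,\qquad\|S_{m_0}f\|_2\le c,\quad\|\Delta_mf\|_2\le cm^{-r}.$$

We apply Lemma 6.1 to the term with index $m$, $m_0\le m\le n_0$. For $n$ we take the least power of two which is at least $m(n_0/m)^{d'}$. The total number of neurons is at most
$$c\sum_{m\le n_0}m^d(n_0/m)^{d'}\le cn_0^d.$$
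The right side of (6.2) is at most $c(m/n_0)^{r'}+cm^{-A}$. The total error is therefore at most
$$c\Big(\frac{m_0}{n_0}\Big)^{r'}+c\sum_{m\le n_0}m^{-r}\Big(\frac m{n_0}\Big)^{r'}+cm_0^{-A}\le cn_0^{-r}.$$
When $p=2$, none of the neurons depends on $f$. $\square$

## 7. Elimination of the smoothness assumption

If $\sigma$ has no smoothness of positive order, there need not be a frequency band which dominates the higher ones. In $L_2$ we can still recover the exponent $r/d$, up to $\varepsilon$, along a subsequence.

**THEOREM 7.1.** *Suppose that $\sigma\in L_2(J)$ is not a polynomial, $0<r\le d/2$, and $\varepsilon>0$. Then there are infinitely many $N$ such that*
$$E_N(f,\sigma)_2\le N^{-r/d+\varepsilon}\|f\|_{B^r_{2,\infty}(\mathbf B^d)}\qquad\text{for all }f\in B^r_{2,\infty}(\mathbf B^d).$$

*Proof.* Choose $\chi\in C^\infty$, with compact support in $J$, which equals $1$ on an interval where $\sigma$ is not a polynomial. Put $\sigma_0:=\chi\sigma$. By Theorem 6.1, we may assume that $\sigma_0$ belongs to no $B^s_{2,\infty}$ with $s>0$. Let $e_i$ be the integral of $|\hat\sigma_0|^2$ over $\{2^i\le|\xi|<2^{i+1}\}$ for $i\ge1$, and over $\{|\xi|<2\}$ for $i=0$. Put $T_i:=\sum_{l\ge i}e_l$, and fix $0<\eta<\min\{\varepsilon,1\}$.

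There are arbitrarily large $i$ with $T_i\ge2^{-\eta i/4}$. Fix one. Since $T_l\to0$ and $\prod_{l\ge2}(1-l^{-2})=1/2$, there is a first $k\ge i$ with $e_k\ge T_k/k^2$, and it satisfies $T_k\ge T_i/2$. Thus $e_k\ge2^{-\eta k/2}$ if $i$ is large. Let $j$ maximize $2^{\eta\min\{l,k\}}e_l$ over $l\ge0$. Then $e_j\ge e_k$ and $j\ge k/2-O(1)$. Moreover,
$$T_j\le ke_j+T_k\le2k^2e_j,\qquad e_l\le2^{\eta(j-l)}e_j\quad(l\le j). \tag{7.1}$$

Put $N:=\lceil k^{2/\eta}\rceil$. Let $m\le N^{1/d}$ and $\delta:=m2^{-j}$. The quantity $\delta^2/e_j=O(m^22^{-k/2})$ tends to zero faster than any power of $1/N$.

For $g\in\mathcal B_m$, define a real function $\Gamma(\mathbf w,b)$ through its Fourier transform in $b$:
$$\hat\Gamma(\mathbf w,-\xi):=(2\pi)^{1-d}e_j^{-1}|\xi|^d\,\hat g(\xi\mathbf w)\,\overline{\hat\sigma_0(\xi)}\quad\text{for }2^j\le|\xi|<2^{j+1},$$
and $\hat\Gamma:=0$ otherwise. It vanishes for $|\mathbf w|>\delta$. Plancherel's theorem and Fourier inversion give
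$$g(\mathbf x)=\iint\Gamma(\mathbf w,b)\,\sigma_0(\mathbf w\cdot\mathbf x+b)\,db\,d\mathbf w,\qquad\delta^d\|\Gamma\|_2^2\le cm^d/e_j.$$

For $|\mathbf w|\le\delta$ and $\mathbf x\in\mathbf B^d$, let $v_{\mathbf w,b}(\mathbf x):=\chi(b)\big(\sigma(\mathbf w\cdot\mathbf x+b)-\sigma(b)\big)$. In $L_2(db)$, this differs from $\sigma_0(\mathbf w\cdot\mathbf x+b)-\sigma_0(b)$ by $O(\delta)$. Hence, by (7.1),
$$\int v_{\mathbf w,b}(\mathbf x)^2\,db\le c\sum_le_l\min\{1,m^24^{l-j}\}+O(\delta^2)=O(N^\eta e_j).$$
By the Cauchy–Schwarz inequality, $g-g(0)$ differs from $\iint\Gamma\,v_{\mathbf w,b}$ by $O(N^{-1})$ on $\mathbf B^d$, and
$$\iint|\Gamma(\mathbf w,b)|\,\|v_{\mathbf w,b}\|_{L_2(\mathbf B^d)}\,db\,d\mathbf w=O(m^{d/2}N^{\eta/2}).$$
We sample $N$ points independently, with density proportional to the last integrand. The usual variance computation (see [B]) gives a network which approximates $g$ within $O(m^{d/2}N^{(\eta-1)/2})$. It has $N+1$ neurons, the last one being constant.

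Now extend $f$, of norm $1$, to $\mathbf R^d$. We apply this construction to $S_1f$ and to $\Delta_mf$, $2\le m\le N^{1/d}$. Since $r\le d/2$, we obtain a network with $O(N\log N)$ neurons and error $O(N^{-r/d+\eta/2}\log N)$, uniformly in $f$. As $N$ can be taken arbitrarily large, the theorem follows. $\square$

## 8. Examples and further remarks

Theorem 6.1 applies to every nonpolynomial Lipschitz function, with $r<3d/2$ and $2\le p\le\infty$. Functions of bounded variation belong to $B^{1/2}_{2,\infty}(J)$. Hence it also applies to every nonpolynomial function of bounded variation, with $r<d$ and $2\le p<\infty$. We next prove (1.3).

**COROLLARY 8.1.** *Let $d\ge2$, and let $\sigma$ be Hölder continuous with exponent $s>0$ on $J$ and not a polynomial. Then (1.3) holds for all $f\in C(\mathbf B^d)$ and $N\ge1$.*

*Proof.* Let $h:=N^{-1/d}$ and
$$g(\mathbf x):=\min_{\mathbf y\in\mathbf B^d}\big(f(\mathbf y)+\omega(f,h)|\mathbf x-\mathbf y|/h\big).$$
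Then $|f-g|\le\omega(f,h)$ on $\mathbf B^d$, and the Lipschitz constant of $g$ is at most $\omega(f,h)/h$. One neuron reproduces the constant $g(0)$, which settles $N=1$. For $N\ge2$ we apply Theorem 6.1 to $g-g(0)$, with $N-1$ neurons, $p=q=\infty$, and $r=1$. $\square$

Barron [B] proved a dimension-free estimate for sigmoidal $\sigma$. Extensions under global boundedness, decay, or growth conditions on $\sigma$ are given in [SX] and [NS]. The weight $\langle\xi\rangle^{1/2}$ below appears for truncated powers in [SX1]. We need no global condition.

**THEOREM 8.1.** *Let $\sigma$ be Hölder continuous with exponent $s>0$ on $J$ and not a polynomial. Let $f(\mathbf x)=\int e^{i\xi\cdot\mathbf x}\,d\nu(\xi)$ be real on $\mathbf B^d$, where $\nu$ is a complex measure with*
$$C_f:=\int\langle\xi\rangle^{1/2}\,d|\nu|(\xi)<\infty.$$
*Then for every probability measure $\mu$ on $\mathbf B^d$ and every $N\ge1$ there is a network $G$ with at most $N$ neurons such that*
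$$\|f-G\|_{L_2(\mu)}\le c\,C_fN^{-1/2},$$
*where $c$ depends only on $s$.*

*Proof.* In this proof $\|\cdot\|$ is the uniform norm. We have $f(\mathbf x)=\int\cos(\xi\cdot\mathbf x+t_\xi)\,d|\nu|(\xi)$ with real phases $t_\xi$.

Let $r:=(1+s)/2$, so that $1/2<r<s+1/2$. The function $\cos(|\xi|t+t_\xi)$ has norm at most $c\langle\xi\rangle^r$ in $B^r_{\infty,\infty}[-1,1]$. By Theorem 6.1 with $d=1$ and $p=\infty$, it is within $c2^{-ir}$ of a univariate network $G_i$ with at most $2^i\langle\xi\rangle$ neurons, $i\ge0$. Put $G_{-1}:=0$. The difference $G_i-G_{i-1}$ has at most $2^{i+1}\langle\xi\rangle$ neurons, and, since $r>1/2$,
$$\sum_{i\ge0}\big(2^{i+1}\langle\xi\rangle\big)^{1/2}\|G_i-G_{i-1}\|\le c\langle\xi\rangle^{1/2}.$$

We substitute $t=\mathbf x\cdot\xi/|\xi|$, with any unit vector in place of $\xi/|\xi|$ if $\xi=0$. We then approximate the integral and the series by finite sums. Up to an arbitrarily small uniform error, $f$ becomes a finite sum $\sum_lD_l$ of nonzero networks, where $D_l$ has $N_l$ neurons and
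$$Z:=\sum_lN_l^{1/2}\|D_l\|\le c\,C_f.$$

Independently for each $l$, we retain $D_l/\pi_l$ with probability
$$\pi_l:=\min\Big\{1,\frac{N\|D_l\|}{3ZN_l^{1/2}}\Big\}.$$
The expected number of retained neurons is at most $N/3$. The expected squared error in $L_2(\mu)$ is at most $\sum_l(\pi_l^{-1}-1)\|D_l\|^2\le3Z^2/N$. By Markov's inequality, some outcome has at most $N$ neurons and error at most $3ZN^{-1/2}$. $\square$

We turn to sharpness. The function $\sigma(t)=t_+^k$, $k=0,1,\dots$, belongs to $B^{k+1/2}_{2,\infty}(-1,1)$. On almost every line parallel to the first coordinate axis, a network with $N$ such neurons is a piecewise polynomial of degree $\le k$ with at most $N$ breakpoints. On an interval of length $h$, the $L_1$ distance from $t^{k+1}$ to the polynomials of degree $\le k$ is a positive constant times $h^{k+2}$. Summing over the pieces and integrating over the lines, we find
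$$E_N(x_1^{k+1},t_+^k)_p\ge c\,N^{-k-1},\qquad c>0.$$
Thus (6.1) fails for $r>d(k+1)=d(s+1/2)$.

Below this threshold, for $d\ge2$ and integer $r$, Maiorov and Meir [MaM] proved that the error on the unit ball of $W^r(L_p)$ is at least $c(N\log N)^{-r/d}$ for spline and logistic activation functions. Specially constructed activation functions can do better; see [Pi, section 6]. Theorem 6.1 shows that, in its range, no activation function satisfying (1.1) has a worse exponent.

Two questions remain open. We do not know whether the threshold $d(s+1/2)$ is sharp when $s-1/2$ is not an integer. Nor do we know whether a merely continuous nonpolynomial $\sigma$ must provide some rate for all $N$, rather than along a subsequence.
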